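# On Slow Runs of the Hopcroft-Karp Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Run the algorithm of Hopcroft and Karp on a bipartite graph whose maximum matchings have size $s$. Its analysis rests on the *disjoint-path bound*: When $d$ augmentations remain, some augmenting path has at most $s/d$ vertices on each side. It follows that there are at most about $2\sqrt s$ phases, and that the paths have total length at most about $2s\ln s$.

That bound is easily made tight at one moment. But the edges used at one time can act as shortcuts at other times. So which sequences of path lengths can a whole run produce, if ties are broken adversarially?

We show that the disjoint-path bound is the only constraint on the *proportions* of paths of the various lengths. This settles a problem of Ramshaw and Tarjan on slow starts. We then show that the worst-case number of phases is exactly $\lfloor\sqrt{4s+1}\rfloor-1$, attained on planar graphs of maximum degree three. We also build runs that come within a factor $1-\varepsilon$ of the bound, up to rounding, at all but their last $O_\varepsilon(1)$ augmentations. Hence the worst-case total length is $(2+o(1))s\ln s$. Some exception at the end is necessary: For large $s$, the last five paths cannot all be nearly as long as the bound allows.

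# Chapter 1. Introduction

Let $G$ be a bipartite graph. Borrowing the vocabulary of Ramshaw and Tarjan [7], we call the vertices on its two sides *women* and *men*, and the unmatched ones *maidens* and *bachelors*. We measure an augmenting path by its *span*, the number of women on it. So a path of span $\ell$ has $2\ell-1$ edges.

A *run* starts from the empty matching and augments along a path of minimum span, over and over, until the matching is maximum. Its *size* $s$ is the number of augmentations. Hopcroft and Karp [6] proved that such an augmentation never decreases the minimum span, and that the paths of equal span in a run are vertex-disjoint. Those paths make up a *phase*. Each phase is a maximal set of disjoint shortest augmenting paths, so the runs are precisely the possible executions of Hopcroft-Karp.

Let $U(\ell)$ count the paths of span at least $\ell$ in a run. The *disjoint-path bound* [7, Prop 5-1] says that

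$$\ell\,U(\ell)\le s\qquad\text{for all }\ell\ge1. \tag{1-1}$$

Equivalently, the $d$-th path from the end has span at most $s/d$. Each of these inequalities looks at a single moment. Our question is whether anything else constrains the run as a whole.

A first phase may always choose a maximum matching, so every slow run involves some unlucky choices. Throughout, "worst case" ranges over both graphs and runs.

## 1.1 Known bounds and known slow runs

Three consequences of (1-1) are familiar.

**Few phases.** Hopcroft and Karp [6] bound the number of phases by $2\lfloor\sqrt s\rfloor+2$. The order of growth has long been known to be right. See Even and Tarjan [2] for the corresponding flow algorithm, and Hegerfeld and Kratsch [5] for very restricted classes of graphs. The folklore example, with one path component of each span, gives about $\sqrt{2s}$ phases.

**Short paths.** Summing (1-1) gives a harmonic series, so the paths have at most $(2+o(1))s\ln s$ edges in all. Bernstein, Holm, and Rotenberg [1, §1.3] review this classical argument.

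**Quick progress.** After $k$ phases, at most $s/(k+1)$ augmentations remain. Ramshaw and Tarjan call $G$ an *$n$-stage slow-start graph* if some run has equality here for every $k\le n$. They exhibit 3-stage examples and ask whether any exist for $n>3$ [7, Appendix B]. Theirs is the closest earlier work, since it asks for tightness at several moments of one run.

We know of no earlier construction that attains the leading constant in either of the first two bounds.

## 1.2 What a whole run can do

We answer our question in four parts.

- If we may multiply the number of paths of every span by a common factor, then (1-1) is the only constraint (Prop 3-3). Slow-start graphs with any number of stages are a special case.
- For every $s$, the largest possible number of phases is $\lfloor\sqrt{4s+1}\rfloor-1$. We also find, for every $k$, the exact worst case for the number of augmentations left after $k$ phases (Prop 4-2).
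- For every $\varepsilon>0$ there is a $\delta>0$ such that, for every $s$, some run of size $s$ has $\ell\,U(\ell)\ge(1-\varepsilon)s$ for all $\ell\le\delta s$ (Prop 5-4). So the harmonic bound has the right leading constant.
- In a large run, the last five paths cannot all nearly meet their bounds (Prop 6-1). So at a fixed size, (1-1) is not the only constraint.

The third result takes the most work. Our exact slow starts have factorial size, so they reach spans of only about $\log s/\log\log s$. To reach spans linear in $s$, we must recycle the structure that those graphs use up.

# Chapter 2. From digraphs to runs

## 2.1 Nodes and chains

All of our examples come from digraphs. Given a digraph $\Gamma$, we form a bipartite graph with a woman $x_v$, a man $y_v$, and an edge $x_vy_v$ for each *node* $v$. Each *arc* $v\to w$ contributes the edge $y_vx_w$, and we identify the arc with that edge. A *run on $\Gamma$* is a run on this bipartite graph. Its size is the number of nodes.

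A *chain* is a directed path in $\Gamma$. If we partition the nodes into chains, then their arcs form a matching. Each chain has a maiden at its first node and a bachelor at its last, and it is itself an augmenting path. Thus a lone chain of $k$ nodes has a run with $k-1$ paths of span 1 followed by one of span $k$.

Runs on disjoint graphs can be merged, in order of span, into a run on their union. Under this *union*, the sizes add and so do the functions $U$. To *pad* a run is to add isolated nodes.

## 2.2 Level functions

We certify that our paths are shortest by using the standard distance labels. An *$\ell$-level function* for a matching $M$ assigns an integer $a$ to each vertex so that:

**L1** $a(y)\le a(x)$ for every edge joining a woman $x$ to a man $y$.

**L2** $a(x)\le a(y)+1$ for every such edge in $M$.

**L3** $a\le0$ at the maidens and $a\ge\ell-1$ at the bachelors.

**Prop 2-1.** *A matching has an $\ell$-level function just when all of its augmenting paths have span at least $\ell$. In that case, the function can be chosen with values in $[0,\ell-1]$.*

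*Proof.* Along an augmenting path, $a$ rises by at least $\ell-1$ overall. It rises only on matched edges, and by at most 1 on each. So the span is at least $\ell$.

Conversely, define the distance of a vertex to be the least number of matched edges on an alternating path to it from a maiden, or $\infty$ if there is none. A married woman can be reached only through her husband, so her distance is his plus 1. Capping all distances at $\ell-1$ gives an $\ell$-level function. □

When we assign a level to a node, we mean to assign it to both of that node's vertices. Condition L1 then says that levels never decrease along arcs.

# Chapter 3. The possible proportions

## 3.1 Ladders

We first build runs that meet the disjoint-path bound exactly at each span in a prescribed set. The idea is to give each phase its own fresh copies of everything built so far. The edges that a phase adds will join two copies of the same node, so they provide no shortcuts in earlier phases.

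**Prop 3-1.** *Let $T$ be a finite set of positive integers containing 1, and let $k=\max T$. There is a digraph $H_T$ with, for each $t\in T$, a partition $\Pi_t$ into chains of $t$ nodes, that has the following properties. Here $a_t(v)\in[0,t-1]$ is the position of $v$ in its chain of $\Pi_t$.*

*(a) Along every arc, no $a_t$ decreases, and $a_k$ strictly increases.*

*(b) Along every arc of $\Pi_k$, each $a_t$ increases by at most 1.*

*(c) If $t<t'$ are consecutive in $T$, then $\Pi_{t'}$ arises from $\Pi_t$ by augmenting along vertex-disjoint paths of span $t$.*

*Proof.* For $T=\{1\}$, take a single node. Given $H_T$, we show how to append a new element $k'>k$.

Take one copy of $H_T$ for each strictly increasing map
$$\psi\colon\{0,\dots,k-1\}\to\{0,\dots,k'-1\},$$
and write its nodes as $(v,\psi)$. The old partitions and their position functions are inherited from the copies. Define $a_{k'}(v,\psi):=\psi(a_k(v))$.

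Consider a node $(v,\psi)$ with $i:=a_k(v)$ and $\psi(i)<k'-1$. We give it a successor as follows.

- If $i<k-1$ and $\psi(i+1)=\psi(i)+1$, it keeps its successor in $\Pi_k$.
- Otherwise, let $\psi'$ be $\psi$ with its value at $i$ raised by 1. Its successor is $(v,\psi')$, and we add a new arc leading there.

Every node with $\psi(i)>0$ has exactly one predecessor. That predecessor comes from the first rule if $i>0$ and $\psi(i-1)=\psi(i)-1$, and from the second rule otherwise. Since each step raises $a_{k'}$ by 1, we get a partition $\Pi_{k'}$ into chains of $k'$ nodes, with position function $a_{k'}$.

An old arc stays within one copy, so $a_{k'}$ strictly increases along it. A new arc raises $a_{k'}$ by 1 and changes no earlier $a_t$. This proves (a). It also proves (b), since each arc of $\Pi_{k'}$ is either new or in $\Pi_k$.

As for (c), we have $i\le\psi(i)\le i+k'-k$, so everyone married in $\Pi_k$ is married in $\Pi_{k'}$. Each component of the symmetric difference is therefore an alternating cycle or an augmenting path for $\Pi_k$. Traverse it so that the edges of $\Pi_k$ go from man to woman. Those edges raise $a_k$ by 1, while the others preserve $a_k$. So there are no cycles, and each path climbs from 0 to $k-1$ and has span $k$. □

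We call $H_T$ a *ladder*. By (a), $a_t$ is a $t$-level function for $\Pi_t$. So there is a run that passes through all of the $\Pi_t$ and then augments along the chains of $\Pi_k$. In this run,

$$U(\ell)=s/t,\quad\text{where $t$ is the least element of $T$ with $t\ge\ell$}, \tag{3-2}$$

and $U(\ell)=0$ for $\ell>k$.

We note one more fact for later use. Anyone unmarried in $\Pi_k$ was unmarried in $\Pi_t$. Hence $a_t$ starts at 0 and ends at $t-1$ on each chain of $\Pi_k$.

## 3.2 Mixing ladders

**Prop 3-3.** *Let $n_1,\dots,n_K$ be nonnegative integers with positive sum $s$. The following are equivalent:*

*(i) For some integer $q\ge1$, some run has exactly $qn_\ell$ paths of span $\ell$ for each $\ell\le K$, and no others.*

*(ii) $\ell\,(n_\ell+\dots+n_K)\le s$ for each $\ell\le K$.*

*Proof.* The disjoint-path bound shows that (i) implies (ii). Given (ii), the numbers $z_\ell:=(n_\ell+\dots+n_K)/s$ form a rational point of the polytope
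$$1=z_1\ge z_2\ge\dots\ge z_K\ge0,\qquad z_\ell\le1/\ell.$$

Let $z$ be a vertex of this polytope. Take a maximal interval of indices on which $z$ has a constant positive value, and let $t$ be its last index. We must have $z_t=1/t$, since otherwise we could move that common value slightly in either direction. These last indices form a set $T$ containing 1. By (3-2), $z$ is the function $U$ of the ladder $H_T$, divided by that ladder's size.

Our rational point is a rational convex combination of vertices. So a union of suitably many copies of the corresponding ladders, of total size divisible by $s$, establishes (i). □

**Corollary 3-4.** *For every $n$, there is an $n$-stage slow-start graph with $(n+1)!$ vertices on each side.*

*Proof.* Take $T=\{1,\dots,n+1\}$. The step from $k$ to $k+1$ makes $k+1$ copies. After $k\le n$ phases, the matching is $\Pi_{k+1}$, which leaves $s/(k+1)$ maidens. □

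# Chapter 4. Counting the phases

A run with many phases should do as little as possible in each. In the following graph, every phase after the first has just one path.

## 4.1 A triangle in the honeycomb

**Prop 4-1.** *For each $K\ge1$, some planar bipartite graph of maximum degree at most three has a run of size $\lfloor(K+1)^2/4\rfloor$ with exactly one path of each span $2,\dots,K$ and all other paths of span 1.*

*Proof.* The nodes are the integer pairs $(i,j)$ with $1\le i\le j\le K$ and $i+j>K$. There are $K+(K-2)+\dots=\lfloor(K+1)^2/4\rfloor$ of them. Whenever both ends are nodes, we include the *straight* arc $(i,j)\to(i+1,j)$ and the *diagonal* arc $(i,j)\to(i+1,j+1)$. Applied to all of $\mathbb Z^2$, these rules would produce the hexagonal lattice, so our bipartite graph is planar with degrees at most three.

For $1\le t\le K+1$, define $M_t$ by giving the man $y(i,j)$ the wife
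$$\begin{cases}
x(i,j)&\text{if } j<t,\\
x(i+1,j)&\text{if } i<t\le j,\\
x(i+1,j+1)&\text{if } t\le i\text{ and } j<K.
\end{cases}$$
The men $y(i,K)$ with $i\ge t$ are bachelors. So $M_1$ is the matching formed by the diagonal arcs, and $M_{K+1}$ is perfect.

List the men whose status differs between $M_t$ and $M_{t+1}$. First come the $y(i,t)$ with $K-t<i<t$, in increasing order of $i$. Then come the $y(t,j)$ with $\max(t,K+1-t)\le j\le K$, in increasing order of $j$. There are $t$ men in this list. Each man after the first takes the former wife of the man before him, and the last man was a bachelor. The first man marries
$$\mu_t:=\begin{cases}x(K+1-t,\,t)&\text{if }2t>K,\\ x(t+1,\,K+1-t)&\text{if }2t\le K.\end{cases}$$
In the first case, $\mu_t$ has no other neighbor. In the second, her only other neighbor is the man at her own node, to whom she is not married in $M_t$. So she was a maiden. Thus $M_{t+1}$ arises from $M_t$ by augmenting along a path $P_t$ of span $t$.

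To see that $P_t$ is shortest, give the node $(i,j)$ the level
$$a(i,j):=\min(i,t)+j-K-1.$$
This never decreases along an arc, and it rises by at most 1 along each edge of $M_t$. Every bachelor has level $t-1$. The maidens of $M_t$ are $\mu_t,\dots,\mu_K$, and their levels are at most 0. So $a$ is a $t$-level function.

The run adds the edges of $M_1$ one at a time, and then augments along $P_1,\dots,P_K$. □

By the way, the bad luck in this run can be built into the order of the input. List first the women married in $M_1$, and then $\mu_1,\dots,\mu_K$. Let each woman try her diagonal edge, then her straight edge, and then the edge of her own node. A greedy first phase then finds $M_2$.

In phase $t\ge2$, a depth-first search of the layered graph starts from $\mu_t$. It can stray from $P_t$ only by entering the region $j<t$, from which no alternating path reaches a bachelor. So it backs up, and it finds $P_t$.

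## 4.2 The exact worst case

Let $K(s):=\lfloor\sqrt{4s+1}\rfloor-1$. This is the largest $K$ with $\lfloor(K+1)^2/4\rfloor\le s$.

**Prop 4-2.** *Among runs of size $s\ge1$, the maximum number of phases is $K(s)$. For each $k\ge1$, the maximum number of augmentations that remain after $k$ phases is*
$$\begin{cases}\lfloor s/(k+1)\rfloor&\text{if }k(k+1)\le s,\\ \max(K(s)-k,\,0)&\text{otherwise.}\end{cases}$$
*Each of these maxima is attained on a planar graph of maximum degree at most three.*

*Proof.* Suppose that a run has completed $k$ phases and has $d\ge0$ augmentations to go. For $1\le t\le k+1$, at least $d+k+1-t$ of its paths have span at least $t$. So (1-1) gives
$$t\,(d+k+1-t)\le s.$$
Setting $t=k+1$ gives $d\le s/(k+1)$. If $d\le k$, we can instead set $t=\lfloor(d+k+1)/2\rfloor$, getting $d+k\le K(s)$. The condition $d\le k$ holds at the end of the run, and it also holds whenever $s<k(k+1)$. This proves the upper bounds.

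Padding the triangle with $K=K(s)$ up to size $s$ attains both $K(s)$ and $\max(K(s)-k,0)$.

When $k(k+1)\le s$, use the triangle with $K=2k$. It has $k(k+1)$ nodes, and $k$ augmentations remain after $k$ phases. Add $\lfloor s/(k+1)\rfloor-k$ lone chains of $k+1$ nodes each, and pad. □

# Chapter 5. Staying slow

The triangle meets the disjoint-path bound only around span $\sqrt s$, apart from span 1. A ladder meets it at many spans, but only at tiny ones. To stay near the bound at all scales, we repeatedly stretch a run by a constant factor and then use ladders to supply it with a new, slow beginning.

## 5.1 Stretching a run

The *$A$-stack* of a digraph $\Gamma$ has nodes $(v,h)$, where $v$ is a node of $\Gamma$ and $0\le h<A$. *Layer* $h$ is a copy of $\Gamma$, with its arcs reversed when $h$ is odd. There are also *vertical* arcs $(v,h)\to(v,h+1)$. They form one chain for each $v$, the *column* over $v$.

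**Lemma 5-1.** *Suppose that $\Gamma$ has a run with spans $\ell_1,\dots,\ell_s$. Add to its $A$-stack any arcs that lead from lower layers to strictly higher ones. Starting from the matching formed by the vertical arcs, we can reach a perfect matching along shortest augmenting paths of spans $A\ell_1,\dots,A\ell_s$.*

*Proof.* Reversing the arcs of $\Gamma$ amounts to swapping each $x_v$ with $y_v$. So every layer has a copy of the given run. If its $i$-th path goes from $x_v$ to $y_w$ in the even layers, then it goes from $x_w$ to $y_v$ in the odd layers. Vertical arcs thus join these $A$ copies into one path of span $A\ell_i$.

Within a layer, each woman starts exactly one path and each man ends exactly one. So each vertical arc is used exactly once, and we can augment along the joined paths in order.

Consider the moment just before the $i$-th augmentation. By Prop 2-1, the matching within each layer has an $\ell_i$-level function on that layer, with values in $[0,\ell_i-1]$. Add $h\ell_i$ to the values in layer $h$. Every arc that climbs to a higher layer now satisfies L1. A vertical arc that is still matched joins a bachelor of one layer's matching to a maiden of the next, so the level rises by exactly 1 along it. The true maidens are in the bottom layer, at level 0, and the true bachelors are in the top layer, at level $A\ell_i-1$. So we have an $A\ell_i$-level function. □

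## 5.2 Giving it a slow beginning

We would like the columns to be the output of ladders. Let $A\ge2$ and $H:=H_{\{1,\dots,A\}}$. Its last partition $\Pi_A$ has $R:=(A-1)!$ chains. Different chains had different levels in the past, so an arc within a layer that joins two of them could be a shortcut. We avoid this by keeping unlike chains far apart.

Color the nodes of $\Gamma$ with $R$ colors, one for each chain of $\Pi_A$. A node is *safe* if all nodes within distance $A$ of it have its color, where distance ignores the directions of arcs. A *team* is a set of $R$ safe nodes, one of each color.

Suppose that we are given some disjoint teams. For each, lay a copy of $H$ on the $A$-stack, identifying each chain of $\Pi_A$ with the column over the team member of that color. Call the resulting digraph $\Gamma'$.

**Lemma 5-2.** *Suppose that $\Gamma$ has a run of size $s$ with counting function $U$, and that the teams cover at least $\beta s$ nodes. Then $\Gamma'$ has a run, of size $As$, with*
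$$U'(\ell)\ge\beta As/\ell\quad\text{for }\ell\le A,\qquad U'(\ell)=U(\lceil\ell/A\rceil)\quad\text{for }\ell>A.$$

*Proof.* Call a column *spare* if it is not over a team member. Let $M_1$ be empty. For $2\le t\le A$, let $M_t$ consist of $\Pi_t$ in each copy of $H$, along with the vertical arcs of the spare columns. Then $M_{t+1}$ arises from $M_t$ by augmenting along disjoint paths of span $t$, and $M_A$ consists of all the vertical arcs.

We claim that $M_t$ has no augmenting path $P$ of span less than $t$. We may assume $t\ge2$. Give $(v,h)$ the value that $a_t$ takes at position $h$ of the chain named by the color of $v$. By Prop 3-1 and the remark following (3-2), this satisfies L2 and L3. It also satisfies L1, except perhaps on arcs within a layer whose ends have different colors. So $P$ must use such an arc $e$.

On the subgraph induced by the spare columns, the layer number is an $A$-level function. So $P$ must also visit a column over a team member.

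Follow $P$, in either direction, from $e$ to the nearest such visit. This stretch lies in the stack, since the arcs of $H$ do not touch spare columns. Counting $e$, it uses fewer than $A$ arcs within layers, since all such arcs are unmatched. Projecting to $\Gamma$, we find both ends of $e$ within distance $A$ of a safe node. They therefore have the same color, a contradiction.

So our run can begin by passing through $M_1,\dots,M_A$, and $M_\ell$ leaves at least $\beta As/\ell$ maidens. By Prop 3-1(a), all arcs of $H$ climb to higher layers. So Lemma 5-1 finishes the run. □

## 5.3 Never running out of colors

To repeat this construction, we need a new coloring each time, in which almost every node is safe. Taking $R$ disjoint copies of $\Gamma$ would provide one, but it would waste a factor of $R$ in size at every step.

Instead, we label the nodes with bit strings and let each coloring depend on the sum of many bits. Different colorings use nearly disjoint sets of bits, so an arc that changes one sum a lot barely changes the others. This device of banded sums over nearly disjoint sets comes from constructions of Ruzsa-Szemerédi graphs, by Fischer et al. [3] and by Goel, Kapralov, and Khanna [4]. We use translates of a single set, so that one new bit per step suffices.

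**Lemma 5-3.** *Given $\eta\in(0,\frac12)$ and an integer $\bar A\ge2$, there is an integer $b$ with the following property. Let $\Gamma_0$ consist of $2^b$ isolated nodes. For any even numbers $A_1,A_2,\dots$ in $[2,\bar A]$, we can build each $\Gamma_m$ from $\Gamma_{m-1}$ as in Lemma 5-2, with $A=A_m$ and $\beta=1-2\eta$.*

*Proof.* Set $W:=\lceil4\bar A/\eta\rceil$. Modulo any fixed integer, the sum of $B$ fair random bits tends to the uniform distribution as $B$ grows. Choose $B$ so that, for every $R\le\bar A!$, each residue modulo $RW$ has probability at least $(1-\eta)/RW$. Set $b:=2^B$.

Label the nodes of $\Gamma_0$ with the bit strings of length $b$. In step $m$, the node $(v,h)$ inherits the label of $v$, with $h\bmod2$ appended as bit number $b+m$. Since each $A_m$ is even, all labels of length $b+m$ are equally common in $\Gamma_m$.

Define
$$S_m:=\{\,m-1+2^i : 1\le i\le B\,\}\subseteq[1,\,b+m-1].$$
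The nonzero differences of powers of 2 are distinct, so any two of these sets share at most one element.

For a node $v$ of $\Gamma_{m-1}$, let $f(v)$ be the sum of its bits in the positions $S_m$. In step $m$, we give $v$ the color $\lfloor f(v)/W\rfloor\bmod R$, where $R=(A_m-1)!$. We group the nodes into *classes* by their bits outside $S_m$, and we form teams only within classes.

Because of that last rule, an arc created in an earlier step $m'$ joins labels that differ only in positions from $S_{m'}\cup\{b+m'\}$. The same holds for its copies in later stacks. Hence $f$ changes by at most 2 along each arc of $\Gamma_{m-1}$. It follows that $v$ is safe whenever
$$2\bar A\le f(v)\bmod W<W-2\bar A.$$

Within each class, $f$ is distributed as the sum of $B$ fair bits. So the safe nodes of any given color make up a fraction of that class that is at least
$$(W-4\bar A)\,\frac{1-\eta}{RW}\ \ge\ \frac{1-2\eta}{R}.$$
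Forming teams until some color runs out therefore covers a fraction at least $1-2\eta$ of each class. □

Note that $b$ does not depend on the number of steps.

## 5.4 Staggering the seams

One flaw remains. Stretching by a factor $Q$ leaves no spans strictly between $Q$ and $2Q$, so the run falls well short of the bound just above $Q$. We dilute this loss by combining runs that suffer it in different places.

**Prop 5-4.** *For every $\varepsilon\in(0,1)$ there is a $\delta>0$ such that, for every $s$, some run of size $s$ has*
$$\ell\,U(\ell)\ge(1-\varepsilon)s\qquad\text{for all integers }1\le\ell\le\delta s.$$
*In that run, the $d$-th path from the end has span at least $\lfloor(1-\varepsilon)s/d\rfloor$ whenever $1/\delta\le d\le s$.*

*Proof.* Set $\eta:=\varepsilon/5$, $J:=\lceil1/\eta\rceil$, and $\bar A:=2^J$. Take $b$ from Lemma 5-3, and set $\delta:=\eta/(J2^{b+1})$. If $\delta s<2$, only $\ell=1$ matters and any run will do. Otherwise, choose $n$ with $\delta s\le2^n<2\delta s$, and let $N:=2^{b+n}$. Note that $JN<\eta s$.

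For each residue $c$ modulo $J$, we build a run of size $N$. Its *seams* are the numbers $2^i$ with $0<i<n$ and $i\equiv c$. Choose $A_1,\dots,A_m$ so that the products
$$A_m,\quad A_mA_{m-1},\quad\dots,\quad A_m\cdots A_1$$
are the seams in increasing order, followed by $2^n$. Each factor is a power of 2 in $[2,\bar A]$, so Lemma 5-3 applies. Let $U_c$ be the counting function of the resulting run.

Fix $\ell\le2^n$. If no seam is less than $\ell$, set $Q_c:=0$; Lemma 5-2 then gives $U_c(\ell)\ge(1-2\eta)N/\ell$ directly. Otherwise, let $Q_c$ be the largest seam less than $\ell$. Use the second formula of Lemma 5-2 to undo the final steps whose factors multiply to $Q_c$, and then use the first formula once. We get
$$U_c(\ell)\ \ge\ (1-2\eta)\frac{N/Q_c}{\lceil\ell/Q_c\rceil}\ \ge\ (1-2\eta)\frac{N}{\ell+Q_c}.$$
In both cases, $\ell\,U_c(\ell)\ge(1-2\eta)(1-Q_c/\ell)N$.

The nonzero $Q_c$ are distinct powers of 2 below $\ell$, so they sum to less than $2\ell$. The union of our $J$ runs thus has
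$$\ell\,U(\ell)\ge(1-2\eta)(J-2)N\ge(1-4\eta)JN.$$
Take $\lfloor s/JN\rfloor$ copies of this union and pad to size $s$. Fewer than $\eta s$ nodes are padding, so $\ell\,U(\ell)\ge(1-5\eta)s$.

For the last claim, let $\ell:=\lfloor(1-\varepsilon)s/d\rfloor\le\delta s$. If $\ell\ge1$, we have just shown that $U(\ell)\ge d$. □

**Corollary 5-5.** *Among runs of size $s$, the maximum total number of edges on the augmenting paths is $(2+o(1))s\ln s$.*

*Proof.* The total is $2\sum_\ell U(\ell)-s$. By (1-1), the sum is at most $s(1+\ln s)$. For each fixed $\varepsilon$, Prop 5-4 makes it at least $(1-\varepsilon)s\ln(\delta s)$. □

**Corollary 5-6.** *For $\varepsilon\in(0,1)$ and all sufficiently large $s$, some single run of size $s$ has at least $(1-\varepsilon)s/(k+1)$ augmentations left after $k$ phases, for every $k\le\frac12\sqrt{\varepsilon s}$.*

*Proof.* Take one lone chain of $k$ nodes for each such $k\ge1$, using at most $\varepsilon s/4$ nodes. Spend the remaining nodes on the run of Prop 5-4, with $\varepsilon/2$ in place of $\varepsilon$. In the union, phase $k$ has span $k$, so $U(k+1)$ augmentations remain after it. □

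So a slow start that is exact up to a factor $1-\varepsilon$ can last $n$ stages in a graph of size $O_\varepsilon(n^2)$. By Prop 4-2, no smaller order of growth allows even $n$ phases.

# Chapter 6. No slow finish

Prop 5-4 says nothing about the last few paths, and there is a reason for that. A last path of span nearly $s$ lines up nearly all of the vertices, and every earlier level function must respect that order. This turns out to determine the preceding matchings almost completely.

**Prop 6-1.** *There is an $\varepsilon_0>0$ such that, in every run of sufficiently large size $s$, the $d$-th path from the end has span less than $(1-\varepsilon_0)s/d$ for some $d\le5$.*

*Proof.* Write $\lambda_d$ for the span of the $d$-th path from the end, and call that path $P_d$. If the claim fails, then there is a sequence of runs with $s\to\infty$ and $d\lambda_d=s-o(s)$ for each $d\le5$. "Almost all" will mean all but $o(s)$.

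Let $M_d$ be the matching with $d$ augmentations to go. For $1\le d\le5$, let $a_d$ be a $\lambda_d$-level function for $M_d$, with values in $[0,\lambda_d-1]$. Treat the edges $x_vy_v$ of $M_0$ as nodes, and write $v\to w$ for an edge $y_vx_w$. Almost all nodes lie on $P_1$. Number those nodes consecutively along it, so that $M_1$ contains the arcs $v\to v+1$.

**Almost all levels have $d$ nodes.** Call a node *flat* for $a_d$ if its two vertices have the same level. The symmetric difference of $M_d$ and $M_0$ contains $d$ disjoint augmenting paths. On each of them, the first man of level at least $h$ belongs to a flat node of level exactly $h$, by L1 and L2. So each of the $\lambda_d$ levels has at least $d$ flat nodes.

Since $d\lambda_d=s-o(s)$, almost all nodes are flat and lie in a level with exactly $d$ flat nodes. Call such nodes *ordinary* for $a_d$. By L1, $a_d$ is nondecreasing on any interval of ordinary nodes.

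**How $M_{d-1}$ determines $M_d$.** Let $2\le d\le5$. The path $P_d$ must gain a level on each of its matched edges and lose none elsewhere. So it adds exactly one arc $p_h\to q_h$ within each level $h$, and it removes the arcs $p_h\to q_{h+1}$. All other arcs of $M_{d-1}$ belong to $M_d$. In particular, $a_d$ rises by at most 1 along every arc of $M_{d-1}$.

We claim that almost all levels $h$ of $a_d$ have these three properties:

1. The flat nodes of level $h$ are $d$ consecutive nodes. We call them a *$d$-block*.
2. The block of level $h+1$ follows immediately, and $M_d$ maps the first block onto the second.
3. The only arc of $M_{d-1}$ within the block of level $h$ is $p_h\to q_h$.

We use induction on $d$, starting from the fact that properties 1 and 2 hold for $d=1$. The nodes $p_h$ are distinct. So, for almost all $h$, the interval of radius 100 about $p_h$ is ordinary for $a_d$ and is covered by $(d-1)$-blocks with properties 1 and 2. In that interval, the arcs of $M_{d-1}$ form $d-1$ *strands*, each meeting every complete $(d-1)$-block once.

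Each strand starts below level $h$ and ends above it, rising by at most 1 at a time. So each strand meets level $h$, and the strand through $p_h\to q_h$ meets it twice. That accounts for all $d$ flat nodes of the level. They are consecutive, because $a_d$ is nondecreasing, so we have properties 1 and 3.

Each strand next enters level $h+1$. For almost all $h$, that level is also a block, and it must then follow immediately. Finally, $M_d$ sends $p_h$ to $q_{h+1}$ and sends the other nodes of level $h$ along their strands. This gives property 2.

**The contradiction.** For large $s$, some interval of 1000 nodes is covered by such blocks for all $d\le5$. We work well inside it. Shift the numbering so that the 2-blocks start at multiples of 2 and the 3-blocks start at multiples of 3.

The arcs of $M_1$ within 2-blocks are $2i\to2i+1$. So $M_2$ sends $v$ to $v+3$ for even $v$, and to $v+1$ for odd $v$.

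The arcs of $M_2$ within 3-blocks are $1\to2$ and $3\to4$, repeating with period 6. So $M_3$ consists of the following arcs, with period 6:
$$0\to3,\quad1\to4,\quad2\to5,\quad3\to8,\quad4\to7,\quad5\to6.$$

If the 4-blocks started at even numbers, then one of them would start at a number congruent to 4 modulo 6. It would contain translates of both $4\to7$ and $5\to6$, contrary to property 3. So they start at odd numbers. Shifting by 6 if necessary, they start at the numbers congruent to 3 modulo 4.

The arcs $0\to3$ and $1\to4$, and their translates by multiples of 12, then lie within no 4-block. Hence they belong to $M_4$. But some 5-block starts at a multiple of 12, and it contains two of these arcs. This contradicts property 3. □

In particular, when $s$ is large, no run has the spans $\lfloor s/d\rfloor$ for $d=s,\dots,1$, even though they satisfy (1-1). So the multiplier $q$ cannot be dropped from Prop 3-3.

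# Chapter 7. Closing remarks

## 7.1 How small can an exact slow start be?

An $n$-stage slow-start graph must have $s$ divisible by $\operatorname{lcm}(1,\dots,n+1)$, while our ladders have $s=(n+1)!$. We do not know the true minimum. In particular, we have not decided whether the 4-stage and 5-stage graphs with $s=60$ that Ramshaw and Tarjan suggest looking for actually exist.

## 7.2 Prescribing every span

Prop 3-3 achieves any admissible proportions, but gives up control of the size. Prop 5-4 controls the size, but only bounds the spans from below. Is there a common generalization? For fixed $\varepsilon$, perhaps every nondecreasing sequence of $s$ spans occurs in some run, provided that $\ell\,U(\ell)\le(1-\varepsilon)s$ for all $\ell\ge2$ and that the largest span is a small enough fraction of $s$. We leave that question open.
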